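# ASYMPTOTIC NORMALITY OF DIFFERENTIABLE FUNCTIONALS IN MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat F_n$ be the maximum likelihood estimator of a mixing distribution, and let $\hat\theta_n=\int a\,d\hat F_n$. Existing general limit theorems for $\hat\theta_n$ ask more of the functional than differentiability. We show that the extra requirements only affect a non-random shift. We assume that, up to a small remainder, the ratio of the fitted to the true density lies in a class that is bounded away from zero and infinity and has a finite entropy integral for the supremum norm. Then, for every functional represented by a square integrable efficient influence curve, the shifted estimator is asymptotically normal with the efficient variance. The convergence is uniform over every pregaussian class of such curves, and the shift cannot be omitted. The assumption is verified for positive Hölder kernels on compact sets, for normal location mixtures with compact parameter set, and for separated interval censoring with densities bounded away from zero and infinity.

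## 1. Introduction

Let $k(\cdot,y)$, $y\in\mathcal Y$, be a jointly measurable family of probability densities with respect to a σ-finite measure $\mu$ on $\mathcal X$. For $F$ in the set $\Lambda$ of probability measures on $\mathcal Y$, put $p_F=\int k(\cdot,y)\,dF(y)$. We observe an i.i.d. sample $X_1,\dots,X_n$ from the law $P$ with density $p_0=p_{F_0}$, and we assume $p_0>0$. Let $\hat F_n$ be any measurable choice of a maximizer of $\sum_i\log p_F(X_i)$ over $\Lambda$. We suppose that it exists and that the maximum is finite. For $\theta(F)=\int a\,dF$, we study $\hat\theta_n=\theta(\hat F_n)$ as an estimator of $\theta_0=\theta(F_0)$.

Write $P_n$ for the empirical distribution, $Pu=\int u\,dP$, and $\|\cdot\|$ for the norm of $L_2(P)$. Define

$$Ah(x)=\frac{\int k(x,y)h(y)\,dF_0(y)}{p_0(x)},\qquad A^*b(y)=\int k(x,y)b(x)\,d\mu(x).$$

Let $\mathcal T_0$ consist of the scores $Ah$ with $h$ bounded and $\int h\,dF_0=0$, and let $\mathcal T$ be its closure in $L_2(P)$. By van der Vaart (1991), $\theta$ is differentiable at $F_0$ exactly when $A^*b=a-\theta_0$, $F_0$-a.s., for some $b\in\mathcal T$. This $b$ is the efficient influence curve, and $\|b\|^2$ is the information bound.

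Van de Geer (1997, Theorem 2.1) proved that

$$\hat\theta_n-\theta_0=(P_n-P)b+o_{\mathbf P}(n^{-1/2}).\tag{1.1}$$

Besides consistency and a rate for the likelihood ratio, she requires $b\in\mathcal T_0$. She also requires influence curves and bounded directions $h$ at all nearby convex combinations $\alpha F+(1-\alpha)F_0$, and asymptotic equicontinuity of these curves. For particular models, results of the type (1.1) are due to Lambert and Tierney (1984), Groeneboom and Wellner (1992), Huang and Wellner (1995), Geskus and Groeneboom (1999) and Scricciolo (2019); see also van de Geer (2000, Chapter 11). Nickl (2007) and Söhl (2015) obtain uniform versions for other maximum likelihood density estimators. All these results concern particular or smooth functionals. Zhang and Volgushev (2026) obtain the rate $n^{-1/2}$ for a broad class of functionals of normal and Poisson mixtures, when $F_0$ has finite support.

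We treat all of $\mathcal T$. Suppose the model satisfies Condition 1 below, and that $b\in\mathcal T$ represents $\theta$ at every $F$ at finite χ²-distance from $F_0$. We prove that

$$\hat\theta_n-\theta_0=\beta_n+(P_n-P)b+o_{\mathbf P}(n^{-1/2}),\tag{1.2}$$

with $\beta_n$ non-random. The curve $b$ need not be bounded, smooth or in the range of $A$, and no influence curve other than $b$ appears. For $b\in\mathcal T_0$ the shift is negligible, and we recover (1.1). In general it is not negligible, even for current status data and continuously differentiable $a$ (Example 4.3). The expansion also yields a uniform central limit theorem under the necessary condition of pregaussianity. Such theorems are known for smoothed empirical measures (Radulović and Wegkamp (2000), Giné and Nickl (2008)).

The idea is to show that every Lipschitz function of $p_{\hat F_n}/p_0\in L_2(P)$ fluctuates by only $O_{\mathbf P}(n^{-1/2})$, although the error $\|p_{\hat F_n}/p_0-1\|$ is typically much larger. The centered expansion then passes from $\mathcal T_0$ to its closure.

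For least squares with Gaussian errors, such concentration follows because convex projections are contractions; see van de Geer and Wainwright (2017), who sharpen Chatterjee (2014). Koltchinskii and Wahl (2021) use a Lipschitz property of the estimator in log-concave location families. Van de Geer and Wainwright point out that the direct argument is not available for general sampling, and their general results concern the excess risk. Kur, Putterman and Rakhlin (2023) show that suboptimality of least squares is due to bias, by bounding its total variance at the minimax rate. We need the parametric rate, with no logarithmic loss and no structure on the law of the observations. We obtain it by combining the likelihood inequalities for two samples with the coupling of Marton (1996).

Section 2 contains the theorems and their proofs. The conditions are discussed in Section 3 and checked in Section 4.

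## 2. Asymptotic normality

Put

$$\hat\rho_n=p_{\hat F_n}/p_0,\qquad \nu_n(u)=\sqrt n\,(P_n-P)u.$$

Let $H_\infty(\delta,\mathcal G)$ be the maximum of 1 and the logarithm of the number of balls of radius $\delta$, in the supremum norm, needed to cover $\mathcal G$. Let $W$ be the centered Gaussian process on $\mathcal T$ with covariance $P(bb')$. A class $\mathcal C\subset\mathcal T$ is *pregaussian* if $W$ has a version with bounded, uniformly continuous paths on $\mathcal C$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Condition 1** (the model). *For every $\epsilon>0$ there are*

- *a constant $K\ge2$, numbers $\eta_n\to0$, and a non-increasing function $H$ with $\int_0^1\sqrt{H(\delta)}\,d\delta<\infty$,*
- *non-random classes $\mathcal G_n$ of measurable functions $\mathcal X\to[1/K,K]$ with $H_\infty(\cdot,\mathcal G_n)\le H$,*
- *events $\Omega_n$ with $\mathbf P(\Omega_n)\ge1-\epsilon$ for large $n$,*

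*such that on $\Omega_n$,*

$$\hat\rho_n=g+e,\qquad g\in\mathcal G_n,\qquad (P+P_n)e^2\le K/n,\tag{2.1}$$

$$(P+P_n)|e|\le\eta_n/\sqrt n.\tag{2.2}$$

**Condition 2** (differentiability). *For some $b\in\mathcal T$, we have $\theta(F)-\theta_0=\int b\,p_F\,d\mu$ for all $F\in\Lambda$ with $p_F/p_0\in L_2(P)$.*

**Theorem 2.1.** *Suppose Condition 1 holds. There are non-random $m_n\in L_2(P)$ such that*

$$V_n(b)=\sqrt n\,P[b(\hat\rho_n-1-m_n)]$$

*has the following properties. (We put $V_n=0$ if $\hat\rho_n\notin L_2(P)$, an event whose probability tends to zero.)*

*(i) $V_n(b_n)=O_{\mathbf P}(1)$ for every non-random bounded sequence $b_n$ in $L_2(P)$.*

*(ii) $V_n(b)=\nu_n(b)+o_{\mathbf P}(1)$ for every $b\in\mathcal T$. Hence, under Condition 2, the expansion (1.2) holds with $\beta_n=P(bm_n)$, and*

$$\sqrt n(\hat\theta_n-\theta_0-\beta_n)\to N(0,\|b\|^2)\quad\text{in distribution}.$$

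*(iii) For bounded $\mathcal C\subset\mathcal T$, the process $V_n$ converges in distribution in $\ell^\infty(\mathcal C)$ to a tight limit if and only if $\mathcal C$ is pregaussian. The limit is $W$.*

*(iv) Under Condition 2, the unshifted expansion (1.1) holds if $b\in\mathcal T_0$. For any $b\neq0$, it holds if and only if $\mathbf P(\hat\theta_n\le\theta_0)\to1/2$.*

The main step is the following inequality for a fixed sample size.

**Theorem 2.2.** *Let $\Omega\subset\mathcal X^n$ be an event on which (2.1) holds, for a class $\mathcal G_n$ with values in $[1/K,K]$ and $\int_0^1\sqrt{H_\infty(\delta,\mathcal G_n)}\,d\delta\le K$. Let $B,B'\subset\Omega$ have positive probability, and put $D=-\log\mathbf P(B)-\log\mathbf P(B')$. There is a coupling of samples $\mathbf X\sim\mathbf P(\cdot\mid B)$ and $\mathbf X'\sim\mathbf P(\cdot\mid B')$ whose fitted ratios $\rho$ and $\rho'$ satisfy*

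$$n\,\mathbf E\|\rho-\rho'\|^2\le C(1+D).\tag{2.3}$$

*If $\mathbf P(B')\ge1/2$ and $\Psi:L_2(P)\to\mathbf R$ is 1-Lipschitz, then*

$$\mathbf P\Big(\Omega\cap\big\{\sqrt n\,\big|\Psi(\hat\rho_n)-\mathbf E[\Psi(\hat\rho_n)\mid B']\big|>t\big\}\Big)\le Ce^{-t^2/C},\qquad t>0.\tag{2.4}$$

*The constant $C$ depends only on $K$.*

Replacing $\mathcal G_n$ by a finite $1/n$-net only changes $K$ and $\eta_n$. So we take $\mathcal G_n$ finite, and choose $g$ measurably as its first member meeting the requirements.

Differentiating the likelihood towards a point mass gives the familiar inequality (Lindsay (1983))

$$\Gamma_n(y):=P_n\Big[\frac{k(\cdot,y)}{p_{\hat F_n}}\Big]\le1,\qquad y\in\mathcal Y.\tag{2.5}$$

Since $\int\Gamma_n\,d\hat F_n=1$, equality holds $\hat F_n$-a.s.

We also need a maximal inequality. It combines chaining with a self-normalized exponential bound, of the kind found in Delyon (2009).

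**Lemma 2.3.** *For bounded measurable $u$, let $\zeta_1(u),\dots,\zeta_n(u)$ be martingale differences for a filtration $(\mathcal F_i)$, linear in $u$. Suppose $|\zeta_i(u)|\le w_i\|u\|_\infty$, with $w_i$ bounded and $\mathcal F_i$-measurable. If $\mathcal U$ is a finite class bounded by $M$, then, with $C$ universal,*

$$\mathbf E\max_{u\in\mathcal U}\Big|\sum_i\zeta_i(u)\Big|\le C\Big(\mathbf E\sum_iw_i^2\Big)^{1/2}\int_0^M\sqrt{H_\infty(\delta,\mathcal U)}\,d\delta.$$

*Proof.* Put $V=\sum_i(w_i^2+\mathbf E[w_i^2\mid\mathcal F_{i-1}])$. For real $x$ we have $\exp(x-x^2/2)\le1+x+x^2/2$. Successive conditioning therefore gives

$$\mathbf E\exp\Big(\lambda\sum_i\zeta_i(u)-\tfrac12\lambda^2\|u\|_\infty^2V\Big)\le1.$$

For $N$ functions bounded by $\delta$, Jensen's inequality now yields

$$\mathbf E\max\Big|\sum_i\zeta_i(u)\Big|\le\inf_{\lambda>0}\Big\{\frac{\log 2N}{\lambda}+\frac{\lambda\delta^2\,\mathbf EV}{2}\Big\}=\delta\sqrt{2\,\mathbf EV\log 2N}.$$

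Apply this to the links between nets of radii $M2^{-j}$ and $M2^{-j-1}$, starting from the zero function, and sum over $j$. □

*Proof of Theorem 2.2.*

**Step 1: the coupling.** We construct the pairs $(X_i,X_i')$ in turn. Let $f_i$ be the conditional $P$-density of the $i$-th coordinate under $\mathbf P(\cdot\mid B)$, given that the earlier coordinates equal $X_1,\dots,X_{i-1}$. Define $f_i'$ in the same way from $B'$ and $X_1',\dots,X_{i-1}'$. Put $\tau_i=P(f_i-f_i')_+$. Let $Q_i$ and $Q_i'$ have $P$-densities $(f_i-f_i')_+/\tau_i$ and $(f_i'-f_i)_+/\tau_i$; they are arbitrary if $\tau_i=0$.

With probability $1-\tau_i$, set $\iota_i=0$ and draw $X_i=X_i'$ from the density proportional to $f_i\wedge f_i'$. Otherwise set $\iota_i=1$ and draw $X_i\sim Q_i$ and $X_i'\sim Q_i'$ independently. The two samples have the required laws. Let $\mathcal F_i$ be generated by the first $i$ steps, and put

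$$a_i=(1-f_i'/f_i)_+(X_i),\qquad a_i'=(1-f_i/f_i')_+(X_i'),\qquad d_i=\|\sqrt{f_i}-1\|+\|\sqrt{f_i'}-1\|.$$

We have $\|\sqrt f-1\|^2\le P(f\log f)$ for every density $f$. Also,

$$\mathbf E[a_i^2+a_i'^2\mid\mathcal F_{i-1}]=P\frac{(f_i-f_i')^2}{f_i\vee f_i'}\le4d_i^2.$$

The chain rule for relative entropy thus gives

$$\mathbf E\sum_id_i^2\le2D,\qquad \mathbf E\sum_i(a_i^2+a_i'^2)\le8D.\tag{2.6}$$

Given $\mathcal F_i$, the law of $(X_{i+1},\dots,X_n)$ depends only on $X_1,\dots,X_i$. Hence, given $\mathcal F_{i-1}$ and the *whole* sample $\mathbf X$, the event $\iota_i=1$ has probability $a_i$, and on that event $X_i'$ has law $Q_i'$. So for any bounded random function $u$ determined by $\mathbf X$,

$$\mathbf E[\iota_iu(X_i)]=\mathbf E[a_iu(X_i)],\qquad \mathbf E[\iota_iu(X_i')]=\mathbf E[a_iQ_i'u].\tag{2.7}$$

The same holds with the two samples interchanged.

**Step 2: the likelihood inequalities.** Write $\rho=g+e$ and $\rho'=g'+e'$ as in (2.1). Put $\phi=\log g$, $\phi'=\log g'$, $\Delta=\phi'-\phi$, $\bar e=|e|\wedge1$, $\bar e'=|e'|\wedge1$, and

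$$S=\sum_i[\Delta^2(X_i)+\Delta^2(X_i')].$$

Integrating (2.5) for each sample against the estimator from the other gives

$$\sum_i(\rho'/\rho-1)(X_i)+\sum_i(\rho/\rho'-1)(X_i')\le0.\tag{2.8}$$

We use two pointwise bounds, each valid wherever its denominators are positive:

$$\frac{\rho'}\rho+\frac\rho{\rho'}-2\ge c\Delta^2-C(e^2+e'^2),\qquad \frac{\rho'}\rho-1\ge\Delta+c\Delta^2-C(\bar e+\bar e').\tag{2.9}$$

To check them, suppose first that $|e|,|e'|\le1/(2K)$. Then $\rho'/\rho=\exp(\Delta)+O(|e|+|e'|)$, with both ratios in a fixed compact subset of $(0,\infty)$, and Taylor's formula applies. In the remaining case, the left sides are at least $0$ and $-1$, while $|\Delta|\le2\log K$. So a large $C$ suffices.

In (2.8), use the first bound when $\iota_i=0$, and the second bound and its mirror image when $\iota_i=1$. Together with (2.1), this gives

$$cS\le\sum_i[\Delta(X_i')-\Delta(X_i)]+C+C\sum_i\iota_i\big[(\bar e+\bar e')(X_i)+(\bar e+\bar e')(X_i')\big].\tag{2.10}$$

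**Step 3: expectations.** By (2.7), (2.6), (2.1) and the Cauchy–Schwarz inequality,

$$\mathbf E\sum_i\iota_i\bar e(X_i)\le\sqrt{8DK}.$$

Next, $|f_i-f_i'|\le|\sqrt{f_i}-\sqrt{f_i'}|\,(2+|\sqrt{f_i}-1|+|\sqrt{f_i'}-1|)$. As $\bar e\le1$ and $\|\bar e\|^2\le K/n$, it follows that

$$\tau_iQ_i'\bar e\le d_i(2\sqrt{K/n}+d_i)\le K/n+2d_i^2.$$

The right side is $\mathcal F_{i-1}$-measurable, and $\mathbf E[a_i\mid\mathcal F_{i-1}]=\tau_i$. So (2.7) gives $\mathbf E\sum_i\iota_i\bar e(X_i')\le K+4D$. By symmetry, the last sum in (2.10) has expectation at most $C(1+D)$.

For the first sum in (2.10), define

$$\zeta_i(u)=a_iQ_i'u-a_i'u(X_i').$$

For non-random $u$, both terms have conditional mean $P[(f_i'-f_i)_+u]$ given $\mathcal F_{i-1}$. So Lemma 2.3 applies with $w_i=a_i+a_i'$. By (2.7),

$$\mathbf E\sum_i[\phi(X_i')-\phi(X_i)]=\mathbf E\sum_i[a_i'\phi(X_i')-a_i\phi(X_i)]+\mathbf E\sum_i\zeta_i(\phi).$$

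Since $\phi$ belongs to the non-random class $\log\mathcal G_n$, Lemma 2.3 and (2.6) bound the last term in absolute value by $C\sqrt D$. Interchanging the samples gives the same formula for $\phi'$, again with an error of at most $C\sqrt D$. Subtracting the two,

$$\mathbf E\sum_i[\Delta(X_i')-\Delta(X_i)]\le\mathbf E\sum_i[a_i'\Delta(X_i')-a_i\Delta(X_i)]+C\sqrt D\le\sqrt{8D\,\mathbf ES}+C\sqrt D.$$

Insert this in (2.10). As $S$ is bounded, we conclude that

$$\mathbf ES\le C(1+D).\tag{2.11}$$

**Step 4: passing to the norm of $L_2(P)$.** The function $\Delta$ lies in $\mathcal D=\log\mathcal G_n-\log\mathcal G_n$, which is bounded by $M=2\log K$. For $j\ge1$, put $\delta_j=M2^{-j}$. Let $u_j$ approximate $\Delta$ within $\delta_j/4$ in a fixed minimal net of $\mathcal D$, and let $T_j=\{|u_j|>3\delta_j/4\}$. Then

$$\{|\Delta|>\delta_j\}\subset T_j\subset\{|\Delta|>\delta_j/2\},$$

so that

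$$\tfrac14\Delta^2\le\sum_j\delta_j^21_{T_j}\le6\Delta^2.\tag{2.12}$$

For a fixed set $T$, the variable $\exp\{nP(T)/2-\sum_i1_T(X_i)\}$ has mean at most 1 under $\mathbf P$. Its mean under $\mathbf P(\cdot\mid B)$ is therefore at most $e^D$. Summing over the possible values of $T_j$ and using Jensen's inequality,

$$\mathbf E\Big[\tfrac12nP(T_j)-\sum_i1_{T_j}(X_i)\Big]\le H_\infty(\delta_j/4,\mathcal D)+D.$$

Multiply by $\delta_j^2$ and sum over $j$. We have

$$\sum_j\delta_j^2H_\infty(\delta_j/4,\mathcal D)\le\Big(\sum_j\delta_j\sqrt{H_\infty(\delta_j/4,\mathcal D)}\Big)^2\le C.$$

So (2.11) and (2.12) give $n\mathbf E\|\Delta\|^2\le C(1+D)$. Since $\|\rho-\rho'\|\le K\|\Delta\|+2\sqrt{K/n}$, this proves (2.3).

Finally, let $B$ be the part of $\Omega$ where $\Psi(\hat\rho_n)$ exceeds $\mathbf E[\Psi(\hat\rho_n)\mid B']$ by more than $t/\sqrt n$. If $\mathbf P(B)>0$, then (2.3) gives $t^2\le C(1+\log2-\log\mathbf P(B))$. The same argument for $-\Psi$ completes the proof of (2.4). □

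The next lemma supplies the dense set of functionals from which we start. As in van de Geer (1997) and Söhl (2015), the point is that the score at the estimator is small, although it need not vanish.

**Lemma 2.4.** *Under Condition 1, $\sqrt n\,P[b(\hat\rho_n-1)]=\nu_n(b)+o_{\mathbf P}(1)$ for every $b\in\mathcal T_0$.*

*Proof.* Let $b=Ah$, $M=\|h\|_\infty$ and $r=\hat\rho_n-1$. Then $|b|\le M$ and $Pb=Pr=0$. By (2.5),

$$|P_n(b/\hat\rho_n)|=\Big|\int h(\Gamma_n-1)\,dF_0\Big|\le M\int(1-\Gamma_n)\,dF_0=M[1-P_n(1/\hat\rho_n)].$$

Substituting $1/\hat\rho_n=1-r+r^2/\hat\rho_n$ gives

$$P_n(r^2/\hat\rho_n)\le P_nr,\qquad |P_nb-P_n(br)|\le MP_nr.\tag{2.13}$$

Thus $|\sqrt nP(br)-\nu_n(b)|\le M|\nu_n(r)|+|\nu_n(br)|$. It suffices to show that $\nu_n(vr)=o_{\mathbf P}(1)$ for each fixed bounded $v$.

Fix $\epsilon$ and work on $\Omega_n$. By (2.2), $\nu_n(vr)=\nu_n(v(g-1))+o(1)$. Lemma 2.3, applied to the empirical process, shows that $\nu_n(g)$ and $\nu_n(|g-1|)$ are $O_{\mathbf P}(1)$. Hence $P_nr=O_{\mathbf P}(n^{-1/2})$, and by (2.13),

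$$(P_n|r|)^2\le P_n(r^2/\hat\rho_n)\,P_n\hat\rho_n=o_{\mathbf P}(1).$$

It follows that $P|g-1|=o_{\mathbf P}(1)$. Since $g$ is bounded, also $\|g-1\|=o_{\mathbf P}(1)$.

For a class bounded by $M'$, with $L_2(P)$-norms below $\delta$ and bracketing entropy integral $J$ over $(0,\delta)$, the expected supremum of $|\nu_n|$ is at most $CJ(1+JM'/(\delta^2\sqrt n))$ (van der Vaart (1998, Lemma 19.36)). Supremum norm balls are brackets, so this gives

$$\lim_{\delta\downarrow0}\limsup_n\mathbf E\max\{|\nu_n(v(g-1))|:g\in\mathcal G_n,\ \|g-1\|<\delta\}=0.$$

As $\epsilon$ is arbitrary, the lemma follows. □

*Proof of Theorem 2.1.* Let $\Omega_n^0$ be the events of Condition 1 for $\epsilon=1/2$, and put

$$R_n(b)=\sqrt nP[b(\hat\rho_n-1)]-\nu_n(b).$$

On $\Omega_n^0$ the norm $\|\hat\rho_n\|$ is bounded, and $|\mathbf E[\nu_n(b)\mid\Omega_n^0]|\le\sqrt2\|b\|$. So for large $n$ the Riesz representation theorem defines $m_n$ through

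$$\sqrt nP(bm_n)=\mathbf E[R_n(b)\mid\Omega_n^0],\qquad b\in L_2(P).\tag{2.14}$$

Fix $\epsilon>0$. By taking unions of events and of classes, we may assume that $\Omega_n\supset\Omega_n^0$. Apply (2.4) with $B'=\Omega_n^0$ and $\Psi(\rho)=P(b\rho)/\|b\|$. For large $n$ and all $b\in L_2(P)$,

$$\mathbf P(\Omega_n\cap\{|V_n(b)|>t\|b\|\})\le C_\epsilon e^{-t^2/C_\epsilon}.\tag{2.15}$$

This proves (i). It also gives

$$\mathbf E[(V_n(b)-\nu_n(b))^2\,1_{\Omega_n}]\le C_\epsilon\|b\|^2.\tag{2.16}$$

Let $b\in\mathcal T_0$. Then $R_n(b)\to0$ in probability by Lemma 2.4. Given $\Omega_n^0$, the mean of $R_n(b)$ is (2.14), and its variance is bounded by (2.16). So this mean tends to zero, and $V_n(b)-\nu_n(b)\to0$ in probability. For $b\in\mathcal T$, take $b'\in\mathcal T_0$ close to $b$ and apply (2.16) to $b-b'$. This proves the first claim in (ii). Under Condition 2, $\hat\theta_n-\theta_0=P[b(\hat\rho_n-1)]$ whenever $\hat\rho_n\in L_2(P)$, which gives the rest of (ii).

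For (iv), we have just seen that $\sqrt n\beta_n\to0$ if $b\in\mathcal T_0$. For $b\ne0$, part (ii) gives

$$\mathbf P(\hat\theta_n\le\theta_0)=\Phi(-\sqrt n\beta_n/\|b\|)+o(1),$$

with $\Phi$ the standard normal distribution function. This tends to $1/2$ exactly when $\sqrt n\beta_n\to0$.

For (iii), the finite-dimensional distributions converge to those of $W$ by (ii). A tight limit is therefore a tight version of $W$, which makes $\mathcal C$ pregaussian. Conversely, let $\mathcal C$ be pregaussian, and put $\mathcal C_\delta=\{b-b':b,b'\in\mathcal C,\ \|b-b'\|\le\delta\}$. Then $\mathcal C$ is totally bounded, and $\mathbf E\sup_{\mathcal C_\delta}|W|\to0$ as $\delta\to0$.

We use a consequence of the majorizing measure theorem (Talagrand (2005, Section 2.1)). If a process has sub-Gaussian increments for the canonical metric of a Gaussian process, then its expected oscillation is at most a constant times the expected supremum of the Gaussian process. By (2.15) and linearity, this applies to $V_n1_{\Omega_n}$, and gives

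$$\mathbf E\Big[\sup_{\mathcal C_\delta}|V_n|\,1_{\Omega_n}\Big]\le C_\epsilon\,\mathbf E\sup_{\mathcal C_\delta}|W|.$$

So $V_n$ is asymptotically equicontinuous, and (iii) follows. □

## 3. Comments on conditions 1 and 2

### 3.1. On Condition 1

This condition does not involve the functional. It is of a different kind from the rate condition of van de Geer (1997), so we recover her conclusion only in models where Condition 1 can be checked. The remainder $e$ absorbs discretization errors and a bounded number of observations at which the relative error of the fit is large.

For positive kernels no remainder is needed. The following proof uses Maurey's sampling argument for convex hulls; compare Ball and Pajor (1990).

**Lemma 3.1.** *Suppose that $\kappa(x,y)=k(x,y)/q(x)$ is bounded away from zero and infinity, for some measurable $q>0$. Suppose also that both $\{\kappa(\cdot,y):y\in\mathcal Y\}$ and $\{\kappa(x,\cdot):x\in\mathcal X\}$ have covering numbers $O(\delta^{-w})$ for the supremum norm. Then*

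$$H_\infty(\delta,\{p_F/p_0:F\in\Lambda\})\le C\delta^{-2w/(2+w)}\log^2(e/\delta),\qquad0<\delta\le1,$$

*with $C$ independent of $F_0$. So Condition 1 holds for every $F_0$, with zero remainder and $\Omega_n=\mathcal X^n$.*

*Proof.* Since $q/p_0$ is bounded, it suffices to cover the functions $\int\kappa(\cdot,y)\,dF(y)$. At the cost of an error $O(\delta)$, we may restrict $x$ and $y$ to fixed sets with $O(\delta^{-w})$ points each. Put $\sigma=\delta^{2/(2+w)}$, and let $\pi$ map $y$ to a $\sigma$-net with $O(\sigma^{-w})$ points. Write

$$\int\kappa(\cdot,y)\,dF=\int\kappa(\cdot,\pi y)\,dF+\int[\kappa(\cdot,y)-\kappa(\cdot,\pi y)]\,dF.$$

The first term is a convex combination of $O(\sigma^{-w})$ bounded functions. Its $\delta$-entropy is thus $O(\sigma^{-w}\log(e/\delta))$.

The second integrand is bounded by $\sigma$. By Hoeffding's inequality and a union bound over $x$, the second term is within $\delta$ of some average of $s=\lceil C(\sigma/\delta)^2\log(e/\delta)\rceil$ values of the integrand. The logarithm of the number of such averages is $O(s\log(e/\delta))$. Finally, $\sigma^{-w}=(\sigma/\delta)^2=\delta^{-2w/(2+w)}$. □

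For other kernels we start from a crude rate, obtained from the convexity inequality of van de Geer (1993).

**Lemma 3.2.** *Suppose that $\int\sqrt{p_0}\,d\mu<\infty$. Suppose that $\{k(\cdot,y):y\in\mathcal Y\}$ is uniformly bounded, with $L_2(Q)$-covering numbers $O(\delta^{-w})$ uniformly over probability measures $Q$. Then $\int|p_{\hat F_n}-p_0|\,d\mu=O_{\mathbf P}(n^{-1/12})$.*

*Proof.* Let $\chi(\rho)=2\rho/(1+\rho)$. By (2.5), $P_n(1/\hat\rho_n)\le1$, so $P_n\chi(\hat\rho_n)\ge1$ by Jensen's inequality. Therefore

$$\frac14\Big(\int|p_{\hat F_n}-p_0|\,d\mu\Big)^2\le\frac12\int\frac{(p_{\hat F_n}-p_0)^2}{p_{\hat F_n}+p_0}\,d\mu=1-P\chi(\hat\rho_n)\le(P_n-P)\chi(\hat\rho_n).$$

The set $\{p_0\le\sigma\}$ contributes $O_{\mathbf P}(\sqrt\sigma)$ to the right side. On its complement, symmetrize and remove the 2-Lipschitz function $\chi$ by the contraction principle. The supremum over mixtures then reduces to a supremum over $y$, and Dudley's entropy bound gives $O_{\mathbf P}(1/(\sigma\sqrt n))$. Take $\sigma=n^{-1/3}$. □

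### 3.2. On Condition 2

Condition 2 holds if $b\in\mathcal T$ and $A^*b=a-\theta_0$ everywhere. Differentiability gives this identity $F_0$-a.s. Suppose that $\mathcal Y$ is a metric space, that $F_0$ has full support, that $a$ is continuous, and that $y\mapsto k(\cdot,y)/p_0$ is continuous into $L_2(P)$. Then both sides of the identity are continuous, and *Condition 2 is equivalent to differentiability*.

Conditions 2–4 of van de Geer (1997) imply our Condition 2 with $b\in\mathcal T_0$. To see this, let $b_\alpha$ be her influence curve at $\alpha F+(1-\alpha)F_0$. For small $\alpha>0$, her (2.5) gives

$$\theta(F)-\theta_0=\int b_\alpha(p_F-p_0)\,d\mu.$$

Her (2.9) and (2.11) make the $b_\alpha$ uniformly bounded and force $\mathrm{var}_P(b_\alpha-b_0)\to0$ as $\alpha\to0$. So the identity passes to $b_0$, which lies in $\mathcal T_0$ by her Condition 2.

## 4. Examples

### Example 4.1: positive kernels

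Lemma 3.1 applies to every strictly positive Hölder continuous kernel on compact subsets of Euclidean spaces, whatever the dimensions and the exponent. It also applies to $k(x,y)=q(x-y)$, with $y$ in a compact interval and $q$ a Laplace, logistic or Student density. Indeed, $q(x-y)/q(x)$ is then Lipschitz in both variables, and is within $O(1/|x|)$ of its limits as $x\to\pm\infty$.

In these models we can take $\Omega_n^0=\mathcal X^n$, so that $\theta_0+\beta_n=\mathbf E\hat\theta_n$. Under Condition 2, we obtain for all $n$ and $t>0$,

$$\mathbf P(\sqrt n\,|\hat\theta_n-\mathbf E\hat\theta_n|>t\|b\|)\le Ce^{-t^2/C},$$

with $C$ depending only on the kernel. Together with Theorem 2.1(ii), this gives $n\,\mathrm{var}(\hat\theta_n)\to\|b\|^2$.

Symmetry may remove the shift. Consider convolution on a torus with a positive Hölder density, with $F_0$ uniform and a translation equivariant choice of $\hat F_n$. Then $\mathbf E\hat F_n$ is translation invariant, hence equal to $F_0$, and $m_n=0$. So (1.1) holds for every differentiable functional with continuous $a$.

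### Example 4.2: interval censoring and convolution

Let $\mathcal Y=(0,1]$, and let $\mu$ be a finite measure on the intervals $I=(l,r]\subset(0,1]$. Suppose that $\omega(y)=\mu\{I:y\in I\}$ is bounded away from zero, and let $k(I,y)=1_I(y)/\omega(y)$. Then

$$p_F(I)=L_F(r)-L_F(l),\qquad L_F(t)=\int_{(0,t]}\frac{dF}\omega.$$

Let $\mu_l$ and $\mu_r$ be the images of $\mu$ under the two endpoints. We assume, for some $0<\lambda\le1/4$:

(a) almost every interval of length less than $\lambda$ has $l=0$ or $r=1$;

(b) $\mu_l$ and $\mu_r$ have bounded densities on $(0,1)$, and these are bounded away from zero on $(1-\lambda,1)$ and $(0,\lambda)$ respectively;

(c) $\int_0^1|L_F-L_{F_0}|\,dt\le C\int|p_F-p_0|\,d\mu$ for all $F$;

(d) $F_0$ has a density bounded away from zero and infinity.

Assumptions (a)–(c) hold for interval censoring with inspection times in $(0,1)$ that are at least $\lambda$ apart, if their expected counting measure has a density bounded away from zero and infinity. Here $\mu$ is the expected counting measure of the cells between inspections, and $\omega=1$. Property (c) follows by summing over the at most $1+1/\lambda$ cells to the left of each inspection.

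This covers Examples 4.1 and 4.2 of van de Geer (1997), when the inspection density is bounded in this way. Her Example 4.3, convolution with a truncated exponential density, takes the above form after the reflection $y\mapsto1-y$. The observed intervals are then $(1-x,1]$ and $(0,2-x]$, and (a)–(c) are immediate.

**Lemma 4.1.** *Under (a)–(d), Condition 1 holds. If $a$ is continuous on $(0,1)$, then Condition 2 is equivalent to differentiability.*

*Proof.* Write $\hat L=L_{\hat F_n}$ and $L_0=L_{F_0}$. The function $L_0$ is bi-Lipschitz, so $p_0(I)$ is comparable to the length of $I$. Fix $\epsilon>0$. Constants may depend on $\epsilon$, and we discard finitely many events, each of arbitrarily small probability for large $n$.

**Step 1: uniform consistency.** Lemma 3.2 applies, because the sets $\{I:y\in I\}$ form a VC class. By (c), $\int|\hat L-L_0|\,dt=O_{\mathbf P}(n^{-1/12})$. Using the intervals $(l,1]$ with $l>1-\lambda$ and (b), we get the same rate for $|\hat L(1)-L_0(1)|$. As $\hat L$ is monotone and $L_0$ is Lipschitz, the supremum distance is $O_{\mathbf P}(n^{-1/24})$. So we may assume

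$$\|\hat L-L_0\|_\infty\le n^{-\gamma},\qquad\gamma=1/25.\tag{4.1}$$

**Step 2: the relative error near zero.** Let $Z=\omega(\Gamma_n-1)$. By (2.5), $Z\le0$, with equality $\hat F_n$-a.s. Let $N$ count the observed right endpoints. For $0<s<t<\lambda$, assumption (a) gives

$$Z(s)-Z(t)=\frac1n\int_{[s,t)}\frac{dN}{\hat L}-\mu_r[s,t)-\Big\{P_n\frac{1\{s\le l<t\}}{p_{\hat F_n}}-\mu_l[s,t)\Big\}.$$

The intervals occurring in the braces have length at least $\lambda$. On them, $p_{\hat F_n}/p_0=1+O(n^{-\gamma})$ by (4.1). Apply Bernstein's inequality on a grid of mesh $1/n$, and use monotonicity between grid points. This shows that the term in braces is $O(n^{-\gamma}(t-s))$, uniformly over $t-s\ge n^{-3/4}$, with probability tending to one. For such $s$ and $t$,

$$Z(s)-Z(t)=\frac1n\int_{[s,t)}\frac{dN}{\hat L}-(1+O(n^{-\gamma}))\,\mu_r[s,t).\tag{4.2}$$

On $(0,\lambda)$, the mean measure of $N$ is $nL_0\,d\mu_r$. By symmetrization and Lévy's inequality,

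$$\mathbf E\sup_{v\le t}|N(0,v)-\mathbf EN(0,v)|\le C\sqrt{nt^2}.$$

Markov's inequality at the points $t=2^jn^{-1/2}\wedge\lambda$ allows us to assume that

$$|N[s,t)-\mathbf EN[s,t)|\le C(nt^2)^{2/3},\qquad s<t,\quad n^{-1/2}\le t<\lambda.$$

Take $u\le\lambda/2$ with $nu^2$ above a large constant, and put $\eta=(nu^2)^{-1/6}$. If $t\ge u$ and $t-s\ge\eta t/2$, then (4.2) applies, and $\mathbf EN[s,t)\ge c\eta nt^2$. Hence

$$N[s,t)=(1+O(\eta))\,n\int_{[s,t)}L_0\,d\mu_r.\tag{4.3}$$

For an upper bound on $\hat L(u)>0$, take $t=(1+\eta)u$. Choose a zero $s\le u$ of $Z$ with $\hat L(s)$ arbitrarily close to $\hat L(u)$. Then $Z(s)-Z(t)\ge0$, and (4.2) and (4.3) give

$$\hat L(s)\le(1+O(\eta+n^{-\gamma}))L_0(t).$$

For a lower bound, take $s=(1-\eta)u$. Choose a zero $t\in(u,\lambda)$ of $Z$ with $\hat L(t-)$ arbitrarily close to $\hat L(u)$; it exists by (4.1). Now $Z(s)-Z(t)\le0$, which gives

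$$\hat L(t-)\ge(1-O(\eta+n^{-\gamma}))L_0(s).$$

Together, these bounds show that

$$|\hat L(u)/L_0(u)-1|\le C(nu^2)^{-\gamma}.\tag{4.4}$$

For small fixed $\zeta>0$, we may also assume that $N(0,2\zeta/\sqrt n)=0$. Then (4.2), with $t=2\zeta/\sqrt n$, gives $Z(s)<0$ for all $s\le\zeta/\sqrt n$. Hence

$$\hat L(\zeta/\sqrt n)=0.\tag{4.5}$$

**Step 3: short intervals.** Put $u_j=\sqrt{j/n}\wedge\lambda/2$ and $E_j=\{(0,u]:u_j<u\le u_{j+1}\}$. Then $P(E_j)\le C/n$. By Chernoff's bound, we may assume that $nP_n(E_j)\le C\log(j+2)$ for all $j$.

Fix $j_0$ so large that, for $j\ge j_0$, the bound (4.4) applies at $u_j$ and is at most $1/2$. On the non-empty cells $E_j$, define

$$g=1\quad(j<j_0),\qquad g=g_j=\hat L(u_j)/L_0(u_j)\quad(j\ge j_0).$$

On the first $j_0$ cells, the remainder $e=\hat\rho_n-g$ is bounded, by (4.4) and (4.5). On the others, $|e|\le C(j^{-\gamma}\wedge v_j)$, where $v_j$ is the increase of $\log(\hat LL_0)$ over $[u_j,u_{j+1}]$. The sum of the $v_j$ over a block $2^m\le j<2^{m+1}$ is bounded. So the cells $E_j$ contribute at most

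$$C\sum_{m\ge0}(m+1)2^{-\gamma m}<\infty$$

to $n(P+P_n)e^2$, and at most $C\log^2n$ to $n(P+P_n)|e|$.

The sequence $(g_j)$ lies in the non-random class of sequences with $|g_j-1|\le Cj^{-\gamma}\wedge1/2$ and $g_jL_0(u_j)$ non-decreasing. At accuracy $\delta$, only the indices $j\le J=(C/\delta)^{1/\gamma}$ matter. On these, $\log(g_jL_0(u_j))$ is monotone and varies in a fixed range of length $O(\log J)$. Rounding to multiples of $\delta$ bounds the entropy by $C\delta^{-1}\log^2(e/\delta)$.

The intervals $(l,1]$ of length at most $\lambda/2$ are treated by the mirror image of Steps 2 and 3.

**Step 4: long intervals.** On the remaining intervals, $p_0\ge c$. Put

$$\xi(t)=(\hat L-L_0)(\lfloor nt\rfloor/n),\qquad g(I)=1+\frac{\xi(r)-\xi(l)}{p_0(I)}.$$

By (4.1), $|g-1|\le Cn^{-\gamma}$. For $\delta<Cn^{-\gamma}$, rounding $\hat L$ on the grid bounds the entropy of the possible $g$ by $C\delta^{-1}\log n\le C\delta^{-1}\log(e/\delta)$. For larger $\delta$, one ball suffices.

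The increments of $\hat L+L_0$ over the grid cells have bounded sum, and each is $O(n^{-\gamma})$. With probability tending to one, no cell contains more than $\log n$ observed endpoints from $(0,1)$. The endpoints 0 and 1 cause no error. So the long intervals contribute $O(n^{-\gamma}\log n)$ to $n(P+P_n)e^2$, and $O(\log n)$ to $n(P+P_n)|e|$. Adding the entropies of the three pieces proves Condition 1.

For the last claim, (a) and (b) show that $y\mapsto k(\cdot,y)/p_0$ is continuous from $(0,1)$ into $L_2(P)$. Moreover, $p_F/p_0\in L_2(P)$ excludes an atom of $F$ at 1, because $\int_{1-\lambda}^1(1-l)^{-1}dl=\infty$. So the argument of Subsection 3.2 applies. □

The method of van de Geer (1997) does not apply to her Example 4.2, because the directions at nearby distributions are not controlled. Under (a)–(d), Theorem 2.1 gives asymptotic normality there, after the shift, for every differentiable functional with continuous $a$. It gives (1.1) whenever the direction at $F_0$ alone is bounded.

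### Example 4.3: the shift is necessary

Consider current status data $(T,Z)$, where $Z=1\{Y\le T\}$ and $T$ is uniform on $(0,1)$. This is a case of Example 4.2. For $a\in C^1[0,1]$, put

$$b_{\dot a}(t,z)=(F_0(t)-z)\,\dot a(t).$$

The scores in $\mathcal T_0$ include $(F_0(t)-z)v(t)$ for all Lipschitz $v$ with compact support in $(0,1)$. Hence $b_{\dot a}\in\mathcal T$. Integration by parts gives Condition 2, and

$$\hat\theta_n-\theta_0=\langle F_0-\hat F_n,\dot a\rangle,$$

where the inner product is that of $L_2(0,1)$.

**Lemma 4.2.** *For any choice of the maximizer, there are a distribution $F_0$ with density between $1/2$ and $3/2$, and a function $a\in C^1[0,1]$, such that $\limsup\sqrt n|\beta_n|=\infty$. Thus (1.2) holds, but $\hat\theta_n$ is not $\sqrt n$-consistent.*

*Proof.* The functions $s_M(t)=2\sin(4\pi Mt)1_{[1/4,3/4]}(t)$, $M\ge1$, are continuous and orthonormal. Starting from $F^{(0)}(t)=t$ and $n_0=1$, we construct

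$$F^{(j)}=F^{(j-1)}+jn_j^{-1/2}s_{M_j},\qquad M_j\le\gamma_j\sqrt{n_j},\qquad\gamma_j=\frac{2^{-j}}{16\pi j}.$$

Step $j$ changes the density by at most $2^{-j-1}$.

Under $F^{(j-1)}$, we have $\int(\hat F_n-F^{(j-1)})^2dt=O_{\mathbf P}(n^{-2/3})$ (van de Geer (1993)). By Bessel's inequality, the average over $M\le\gamma_j\sqrt n$ of

$$1\wedge n\langle\hat F_n-F^{(j-1)},s_M\rangle^2$$

tends to zero in probability, and so in mean. Hence there are non-random $M(n)\le\gamma_j\sqrt n$ with

$$\sqrt n\,\langle\hat F_n-F^{(j-1)},s_{M(n)}\rangle\to0\quad\text{in probability}.\tag{4.6}$$

For one observation, the χ²-distance from $F^{(j-1)}+jn^{-1/2}s_{M(n)}$ to $F^{(j-1)}$ is $O(1/n)$. By contiguity, (4.6) also holds under this perturbed distribution. So we can choose $n_j>n_{j-1}$ and $M_j=M(n_j)$ such that $jn_j^{-1/2}\le2^{-j}/n_{j-1}$ and, under $F^{(j)}$,

$$\mathbf P\big(\sqrt{n_j}\,\langle F^{(j)}-\hat F_{n_j},s_{M_j}\rangle\ge j-1\big)\ge1-1/j.$$

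Let $F_0=\lim F^{(j)}$. Then $\|F_0-F^{(j)}\|_\infty\le2^{1-j}/n_j$. So the laws of $n_j$ observations under $F_0$ and $F^{(j)}$ are within $2^{1-j}$ in total variation. Under $F_0$, therefore,

$$\sqrt{n_j}\,\langle F_0-\hat F_{n_j},s_{M_j}\rangle\to\infty\quad\text{in probability}.$$

By Theorem 2.1(i), the linear functionals $\dot a\mapsto\sqrt nP(b_{\dot a}m_n)$ tend to infinity along $n=n_j$, $\dot a=s_{M_j}$. Their norms on $C[0,1]$ are thus unbounded. The Banach–Steinhaus theorem gives a single $\dot a$ at which they are unbounded. □

### Example 4.4: normal location mixtures

Let $k(\cdot,y)$ be the $N(y,I_d)$ density, with $y$ in a compact set $\mathcal Y\subset\mathbf R^d$.

**Lemma 4.3.** *Condition 1 holds for every $F_0$.*

*Proof.* Suppose $|y|\le M$ on $\mathcal Y$, and put $L_F(x)=\int\exp(x\cdot y-|y|^2/2)\,dF(y)$. Then

$$e^{-M|x|-M^2/2}\le L_F(x)\le e^{M|x|},\qquad \hat\rho_n-1=u/L_{F_0},\qquad u=L_{\hat F_n}-L_{F_0}.$$

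The function $u$ has a fixed Lipschitz constant on $\{|x|\le2\}$. So Lemma 3.2 gives a constant $\gamma>0$ such that $|u|\le n^{-\gamma}$ on the unit ball, with probability tending to one.

Let $R=4\sqrt{\log n}$ and $J=\lfloor\gamma\log n/\log\log n\rfloor$. On each line through the origin, interpolate $u$ at $J$ equally spaced points of $[-1,1]$. The $J$-th derivative of $u$ along the line is at most $2M^Je^{MR}$ on $[-R,R]$. Lagrange's formula with remainder gives, for $|x|\le R$,

$$|u(x)|\le n^{-\gamma}(e(R+1))^J+2e^{MR}\frac{(M(R+1))^J}{J!}=n^{-\gamma/2+o(1)}.$$

Hence $|\hat\rho_n-1|\le n^{-\gamma/3}$ on this ball, for large $n$.

The Taylor polynomial $v$ of $u$ of degree $\lceil\log n\rceil$ approximates $u$ on the ball within $n^{-3}$. Take $g=1+1\{|x|\le R\}\,v/L_{F_0}$. Then $g-1$ lies in a ball of radius $2n^{-\gamma/3}$ of a fixed linear space of dimension $O(\log^dn)$. Its entropy is therefore at most $C\log^{d+1}(e/\delta)$, uniformly in $n$.

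Outside the ball there are no observations, with probability tending to one. There we also have $P[(\hat\rho_n-1)^2\,1\{|x|>R\}]\le n^{-8+o(1)}$. So (2.1) and (2.2) hold. □
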